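\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\LL}{\mathbf L}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bl}{\mathbf l}
\newcommand{\br}{\mathbf r}
\newcommand{\bg}{\mathbf g}

\begin{document}

\title{The WR-HSS iteration method with Bessel shifts:\\
superlinear convergence on finite time intervals\\ and a matching lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study waveform relaxation based on the Hermitian/skew-Hermitian splitting (WR-HSS) for $B\dot x+Ax=f$ on $[0,T]$, where $B$ is Hermitian positive definite and the Hermitian part of $A$ lies between $aB$ and $bB$. The skew-Hermitian part is arbitrary. Yang proved a linear convergence rate for this method. We replace its fixed shift by time-dependent shifts built from Bessel polynomials, and we average the iterates. After $k$ iterations the error at each time $t$, relative to the a priori bound on the solution, is at most $e^{-\Psi(k,(b-a)t/2)}$, where $\Psi(k,s)=\int_0^k\arsinh(u/s)\dd u$. The convergence is thus superlinear, and the shifts depend neither on $T$ nor on the tolerance. We then determine, up to an absolute factor, the least worst-case error of all methods that alternate between linear operations with the two parts of $A$, the dimension being unrestricted. It follows that the new method is optimal in this class up to an additive absolute constant in the number of iterations, for all $a$, $b$, $T$ and tolerances. For constant shifts we also prove a contraction estimate for the backward Euler version.
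\end{abstract}

\section{Introduction}

The unsteady elliptic problem $u_t-\nabla\cdot(\nu\nabla u)+\nabla\cdot(\mathbf p\,u)=g$ becomes, after discretization in space, an initial value problem
\begin{equation}\label{ivp}
B\dot x(t)+A(t)x(t)=f(t),\qquad x(0)=x_0,\qquad 0\le t\le T<\infty .
\end{equation}
Let $H=\frac12(A+A^*)$ and $S=\frac12(A-A^*)$. Throughout the paper $B\in\mathbb C^{r\times r}$ is constant and Hermitian positive definite, $A$ is bounded and measurable, $f$ is square integrable, and
\begin{equation}\label{hyp}
aB\preceq H(t)\preceq bB,\qquad a<b,\qquad m=\frac{a+b}2,\qquad \delta=\frac{b-a}2 .
\end{equation}
None of our estimates involves the size of $S$, and $S$ need not commute with $H$.

Waveform relaxation (WR) \cite{LRS,MN} solves (\ref{ivp}) by iterating on functions of time. Yang \cite{Yang} combined it with the HSS method of Bai, Golub and Ng \cite{BGN}. The resulting WR-HSS method alternates between an algebraic system with a shifted $H$ and a differential system with a shifted $S$. For $B=I$, constant $A$ and $a>0$, the main theorem of \cite{Yang} gives, at the best shift, the contraction factor
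\begin{equation}\label{sstar}
\sigma_*=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.
\end{equation}
About $\frac12\sqrt{b/a}\,\ln(1/\varepsilon)$ iterations therefore reduce the error by a factor $\varepsilon$. This count does not improve when the time window is short, and it is infinite when $a=0$.

Several later works are close to ours. Bartel, G\"unther, Jacob and Reis \cite{BGJR} studied Peaceman--Rachford dynamic iterations for port-Hamiltonian systems. They moved a multiple of the mass matrix from one operator to the other and proved linear rates in exponentially weighted norms; see \cite{FJRS} for convergence in infinite dimensions. Unequal shifts in the two half steps of HSS appear in \cite{LHL}. Superlinear estimates for domain decomposition WR were obtained by optimizing an exponential weight in \cite{BGKL,AGK}, and \cite{AGK} tunes the Robin parameter to the window and the iteration count. Our constant-shift scheme combines these ideas. When $S=0$, Krylov methods approximate $e^{-TH}x_0$ with a number of steps that grows like $\sqrt{bT}$ \cite{HL}. For noncommuting $H$ and $S$, a square-root dependence on the dissipation has recently been obtained in quantum query models \cite{HJ,Li,Q}; in particular, Li \cite{Li} proves query bounds of optimal order, also for time-dependent generators. So we do not claim the order $\sqrt{bT}$ as new. Our aim is to find the optimal error itself, and one iteration that essentially attains it at all times.

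The answer is given by the function
\begin{equation}\label{Psi}
\Psi(k,s)=\int_0^k\arsinh\frac us\dd u=k\arsinh\frac ks-\sqrt{k^2+s^2}+s,
\end{equation}
which is known from Davies--Gaffney estimates for heat kernels on graphs \cite{Davies,BHY}. Errors are measured relative to the a priori bound $N(t)$ on the solution, defined in (\ref{N}). We prove the following.
\begin{itemize}
\item With shifts built from Bessel polynomials, the averaged WR-HSS iterates have relative error at most $e^{-\Psi(k,\delta t)}$, for all $k$ and $t$ simultaneously (Theorem \ref{th-main}). Hence
\begin{equation}\label{count}
k\ge\sqrt{(b-a)T\ln(1/\varepsilon)}+\tfrac23\ln(1/\varepsilon)
\end{equation}
iterations give relative error at most $\varepsilon$ on $[0,T]$.
\item Consider the $k$-stage splitting methods of Section \ref{sec-opt}, which may perform arbitrary linear operations with $H$ or with $S$ in each phase. Their least worst-case relative error at time $T$, over all dimensions and all $S$, is
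\[
\exp\Big(-\Psi(k+1,\delta T)-O\Big(\min\Big\{1,\frac{k+1}{\delta T}\Big\}\Big)\Big)
\]
with an absolute implied constant (Theorem \ref{th-opt}). No such method saves more than an absolute number of iterations over the Bessel shifts.
\end{itemize}
To our knowledge, the Bessel shifts and this two-sided estimate are new.

Section \ref{sec-method} describes the methods, Section \ref{sec-conv} contains the convergence analysis, and Section \ref{sec-opt} the lower bound. The discrete-time method, whose convergence was left open in \cite{Yang}, is treated in Section \ref{sec-impl}. An example and conclusions follow.

\medskip
{\bf Notations:} Replacing $x$, $A$, $f$ by $B^{1/2}x$, $B^{-1/2}AB^{-1/2}$, $B^{-1/2}f$, we assume from now on that $B=I$. In the original variables each shift is a multiple of $B$. In the application of \cite{Yang} one has $B=h^2I$, so the subproblems are of the same type as there. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|\cdot\|_\LL$ for the norm of $L^2(0,T)$. The solution of (\ref{ivp}) is $x_\star$. It satisfies
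\begin{equation}\label{N}
\|x_\star(t)\|\le N(t):=e^{-at}\|x_0\|+\int_0^te^{-a(t-\tau)}\|f(\tau)\|\dd\tau .
\end{equation}
We put $\cS=\frac{\mathrm d}{\mathrm dt}+S$ and $J=(H-mI)/\delta$, so that $\|J\|\le1$. The function $\Psi$ is homogeneous of degree one, and for $k\ge0$, $s>0$,
\begin{equation}\label{Leg}
\Psi(k,s)=\max_{\eta\in\mathbb R}\{k\eta-s(\cosh\eta-1)\},
\end{equation}
with the maximum at $\sinh\eta=k/s$. The bounds $\arsinh x\ge\ln(1+x)$ and $\arsinh x\ge\ln 2x$, together with $(1+x)\ln(1+x)-x\ge x^2/(2+2x/3)$, give
\begin{equation}\label{Psilow}
\Psi(k,s)\ge\frac{k^2}{2(s+k/3)},\qquad e^{-\Psi(k,s)}\le\Big(\frac{es}{2k}\Big)^k .
\end{equation}

\section{The WR-HSS method and its variable-shift version}\label{sec-method}

\subsection{The WR-HSS method}

For a constant $\alpha>0$, the iteration of \cite{Yang} reads
\begin{equation}\label{old}
\left\{\begin{array}{rcl}
(\alpha I+H)\,x^{(k+\frac12)}&=&(\alpha I-\cS)\,x^{(k)}+f,\\
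(\alpha I+\cS)\,x^{(k+1)}&=&(\alpha I-H)\,x^{(k+\frac12)}+f .
\end{array}\right.
\end{equation}
Let $A$ be constant and $H$ positive definite. It is proved in \cite{Yang}, in $L^2(\mathbb R)$, that each iteration multiplies the norm of $(\alpha I+\cS)(x^{(k)}-x_\star)$ by at most
\[
\sigma(\alpha)=\max_{\lambda\in\lambda(H)}\frac{|\alpha-\lambda|}{\alpha+\lambda}.
\]
If $a$ and $b$ are the extreme eigenvalues of $H$, the least value is $\sigma(\sqrt{ab})=\sigma_*$.

A sharper analysis of (\ref{old}) cannot lower this factor, even on a finite interval. With the initial condition imposed, the iteration operator acting on $(\alpha I+\cS)(x^{(k)}-x_\star)$ is
\[
(\alpha I-H)(\alpha I+H)^{-1}\big(-I+2\alpha(\alpha I+\cS)^{-1}\big).
\]
The Volterra operator $(\alpha I+\cS)^{-1}$ is compact on $L^2(0,T)$. The essential spectrum therefore contains the numbers $(\lambda-\alpha)/(\lambda+\alpha)$, $\lambda\in\lambda(H)$, and the spectral radius is at least $\sigma(\alpha)$. The iteration itself has to be changed.

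\subsection{The WR-HSS method with variable shifts}

Given scalar functions $\sigma_k(t)$, $k\ge0$, set
\begin{equation}\label{shifts}
\alpha_k=m-\delta\sigma_k,\qquad \beta_k=\frac\delta{\sigma_k}-m .
\end{equation}

{\bf The variable-shift WR-HSS method.} {\it Choose $x^{(0)}\in H^1(0,T)$ with $x^{(0)}(0)=x_0$. For $k=0,1,2,\ldots$, solve
\begin{equation}\label{new}
\left\{\begin{array}{rcl}
(\beta_{k+1}I+H)\,x^{(k+\frac12)}&=&(\beta_{k+1}I-\cS)\,x^{(k)}+f,\\
(\alpha_{k+1}I+\cS)\,x^{(k+1)}&=&(\alpha_{k+1}I-H)\,x^{(k+\frac12)}+f,\qquad x^{(k+1)}(0)=x_0 .
\end{array}\right.
\end{equation}
The averaged iterates are $\bar x^{(-1)}=0$ and
\begin{equation}\label{avg}
\bar x^{(k)}=\sigma_k\sigma_{k+1}\,\bar x^{(k-1)}+(1-\sigma_k\sigma_{k+1})\,x^{(k)} .
\end{equation}}

The \emph{standard start} is the solution of $(\alpha_0I+\cS)x^{(0)}=f$, $x^{(0)}(0)=x_0$. We use two choices of shifts.

\medskip
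{\bf Bessel shifts.} Take
\begin{equation}\label{bessel}
\sigma_0=1,\qquad \frac1{\sigma_{k+1}(t)}=\sigma_k(t)+\frac{2k+1}{\delta t}.
\end{equation}
Equivalently, $\sigma_k(t)=Y_{k-1}(\delta t)/Y_k(\delta t)$, where
\begin{equation}\label{Y}
Y_{-1}=Y_0=1,\qquad Y_{k+1}(s)=Y_{k-1}(s)+\frac{2k+1}s\,Y_k(s).
\end{equation}
For $k\ge0$, $Y_k$ is the Bessel polynomial of degree $k$ \cite{KF} in the variable $1/s$. Its coefficients are positive, so it is nonincreasing in $s$.

\medskip
{\bf Constant shifts.} Take $\sigma_k=\sigma=e^{-\eta}$ with $\eta>0$, and put
\[
\gamma=\tfrac12(\beta_k-\alpha_k)=\delta\cosh\eta-m .
\]
For $a>0$, the choice $\sigma=\sigma_*$ gives $\gamma=0$ and $\alpha_k=\beta_k=\sqrt{ab}$, which is (\ref{old}) with its best shift.

\medskip
In both cases $\sigma_k$ is continuous on $[0,T]$, and $0\le\sigma_k<1$ for $k\ge1$ (see Lemma \ref{lem-Y}). Hence $\alpha_k$ and $(\beta_{k+1}I+H)^{-1}$ are bounded. The first half step can be written as
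\[
x^{(k+\frac12)}=x^{(k)}+(\beta_{k+1}I+H)^{-1}\big(f-(H+\cS)x^{(k)}\big).
\]
So $x^{(k+\frac12)}\in L^2(0,T)$ and $x^{(k+1)}\in H^1(0,T)$, although the Bessel shift $\beta_{k+1}$ is unbounded near $t=0$.

\section{Convergence analysis of the variable-shift method}\label{sec-conv}

The analysis takes place in the time domain, with a weight that changes from one iteration to the next. We first collect two properties of the Bessel polynomials.

\begin{lemma}\label{lem-Y}
Let $s>0$. Then $(Y_kY_{k+1})'=-(Y_{k+1}-Y_k)^2$ for $k\ge-1$. Moreover, $Y_{k+1}(s)>Y_k(s)\ge e^{\Psi(k,s)}$ for $k\ge0$.
\end{lemma}

{\em Proof.} For $k\ge0$, the two formulas
\[
Y_k'=Y_k-Y_{k-1}-\frac ksY_k,\qquad Y_k'=Y_k-Y_{k+1}+\frac{k+1}sY_k
\]
are equivalent by (\ref{Y}). They hold for $k=0$, and the second holds for $k=-1$. Differentiate (\ref{Y}), and insert the second formula for $Y_{k-1}'$ and the first for $Y_k'$. This gives the first formula for $Y_{k+1}'$, so both hold by induction. The second formula for $Y_k'$ and the first for $Y_{k+1}'$ now give the stated identity.

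Let $R_k=Y_{k+1}/Y_k$ and $E(u)=u/s+\sqrt{1+u^2/s^2}$, so that $1/E(u)=E(u)-2u/s$. We claim that
\[
E(k+\tfrac12)\le R_k\le E(k+\tfrac32).
\]
This is true for $R_0=1+1/s$. If it holds for $k-1$, then $R_k=(2k+1)/s+1/R_{k-1}$ gives
\[
R_k\ge\frac{2k+1}s+\frac1{E(k+\frac12)}=E(k+\tfrac12),\qquad
R_k\le\frac{k+\frac32}s+\sqrt{1+\frac{(k-\frac12)^2}{s^2}}\le E(k+\tfrac32).
\]
Thus $R_k>1$. Since $\arsinh$ is concave on $[0,\infty)$,
\[
\ln Y_k\ge\sum_{j=0}^{k-1}\arsinh\frac{j+\frac12}s\ge\Psi(k,s).\tag*{$\square$}
\]

\medskip
{\bf Contraction in weighted norms.} For $k\ge-1$ define
\[
p_k(t)=e^{at}Y_k(\delta t)\quad\mbox{(Bessel shifts)},\qquad
p_k(t)=\sigma^{-k}e^{-\gamma t}\quad\mbox{(constant shifts)},
\]
and $P_k=p_kp_{k+1}$. In both cases $\sigma_k=p_{k-1}/p_k$ and
\begin{equation}\label{key}
\dot P_k=2mP_k-\delta\,(p_k^2+p_{k+1}^2),\qquad k\ge-1 .
\end{equation}
For the Bessel shifts this follows from Lemma \ref{lem-Y} and $m=a+\delta$. For constant shifts it is the definition of $\gamma$. Write
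\[
e_k=x^{(k)}-x_\star,\qquad z_k=(\alpha_kI+\cS)\,e_k .
\]

\begin{lemma}\label{lem-step}
For both choices of shifts, all $k\ge0$ and all $t\in(0,T]$,
\[
\int_0^tp_{k+1}^2\|z_{k+1}\|^2\dd\tau+\delta\big(P_k(t)-P_{k-1}(t)\big)\|e_k(t)\|^2\le\int_0^tp_k^2\|z_k\|^2\dd\tau<\infty .
\]
\end{lemma}

{\em Proof.} The right side is finite for $k=0$. Suppose that it is finite for some $k$, and put $v_k=(\beta_{k+1}I-\cS)e_k$. The solution $x_\star$ satisfies both equations in (\ref{new}), so
\[
z_{k+1}=(\alpha_{k+1}I-H)(\beta_{k+1}I+H)^{-1}v_k=-\sigma_{k+1}(\sigma_{k+1}I+J)(I+\sigma_{k+1}J)^{-1}v_k .
\]
Since $|\sigma+\lambda|\le1+\sigma\lambda$ for $0\le\sigma<1$ and $|\lambda|\le1$, we have pointwise in time
\begin{equation}\label{Hstep}
p_{k+1}\|z_{k+1}\|\le p_k\|v_k\| .
\end{equation}

Next, $2\,{\rm Re}(\cS e_k,e_k)=\frac{\mathrm d}{\mathrm dt}\|e_k\|^2$ because $S$ is skew-Hermitian. Expanding the squares gives
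\begin{equation}\label{square}
\|z_k\|^2-\|v_k\|^2=(\alpha_k+\beta_{k+1})\Big((\alpha_k-\beta_{k+1})\|e_k\|^2+\frac{\mathrm d}{\mathrm dt}\|e_k\|^2\Big).
\end{equation}
Let $W_k=p_k^2(\alpha_k+\beta_{k+1})$. By (\ref{shifts}),
\[
W_k=\delta p_k(p_{k+1}-p_{k-1})=\delta(P_k-P_{k-1})>0,\qquad
\alpha_k-\beta_{k+1}=2m-\delta\,\frac{p_{k+1}+p_{k-1}}{p_k}.
\]
Subtracting two consecutive equations (\ref{key}), we obtain
\[
\dot W_k=2mW_k-\delta^2(p_{k+1}^2-p_{k-1}^2)=(\alpha_k-\beta_{k+1})W_k .
\]
Hence (\ref{square}) becomes
\begin{equation}\label{Sstep}
p_k^2\|z_k\|^2-p_k^2\|v_k\|^2=\frac{\mathrm d}{\mathrm dt}\big(W_k\|e_k\|^2\big).
\end{equation}

It remains to check the boundary term at $t=0$. We have $\dot e_k+(\alpha_kI+S)e_k=z_k$ with $e_k(0)=0$ and $\alpha_k$ bounded. Therefore, for a constant $c$,
\[
\|e_k(t)\|^2\le c\Big(\int_0^t\|z_k\|\dd\tau\Big)^2\le c\int_0^tp_k^{-2}\dd\tau\int_0^tp_k^2\|z_k\|^2\dd\tau .
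\]
The product $W_k(t)\int_0^tp_k^{-2}\dd\tau$ stays bounded as $t\to0$. This is clear for constant shifts, and for the Bessel shifts the two factors are $O(t^{-2k-1})$ and $O(t^{2k+1})$. Thus $W_k\|e_k\|^2\to0$ as $t\to0$. Integrating (\ref{Sstep}) and using (\ref{Hstep}) proves the inequality, and with it the finiteness for $k+1$. \hfill$\square$

\medskip
{\bf Convergence at each time.} The boundary terms in Lemma \ref{lem-step} control the averaged iterates.

\begin{lemma}\label{lem-avg}
With the standard start, for both choices of shifts, all $k\ge0$ and all $t\in(0,T]$,
\[
\sqrt{P_k(t)}\,\|\bar x^{(k)}(t)-x_\star(t)\|\le\sqrt{P_{-1}(0)}\,\|x_0\|+\int_0^t\sqrt{P_{-1}}\,\|f\|\dd\tau .
\]
\end{lemma}

{\em Proof.} The standard start gives $z_0=(H-\alpha_0I)x_\star=\delta(\sigma_0I+J)x_\star$. Hence
\[
\|z_0\|^2\le\delta^2\big((1+\sigma_0^2)\|x_\star\|^2+2\sigma_0(Jx_\star,x_\star)\big).
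\]
By (\ref{ivp}), (\ref{key}) and $p_{-1}=\sigma_0p_0$,
\[
\frac{\mathrm d}{\mathrm dt}\big(P_{-1}\|x_\star\|^2\big)=2P_{-1}{\rm Re}(f,x_\star)-\delta p_0^2\big((1+\sigma_0^2)\|x_\star\|^2+2\sigma_0(Jx_\star,x_\star)\big).
\]
So the function
\[
Q(t)=P_{-1}(t)\|x_\star(t)\|^2+\delta^{-1}\int_0^tp_0^2\|z_0\|^2\dd\tau
\]
satisfies $\dot Q\le2\sqrt{P_{-1}}\,\|f\|\sqrt Q$. Consequently $\sqrt{Q(t)}$ is at most the right side of the asserted inequality.

Summing Lemma \ref{lem-step} over the first $k+1$ steps gives
\[
P_{-1}\|x_\star\|^2+\sum_{j=0}^k(P_j-P_{j-1})\|e_j\|^2\le Q .
\]
Since $\sigma_j\sigma_{j+1}=P_{j-1}/P_j$, the recursion (\ref{avg}) yields
\[
P_k\,(\bar x^{(k)}-x_\star)=P_{-1}(-x_\star)+\sum_{j=0}^k(P_j-P_{j-1})\,e_j .
\]
The coefficients on the right are positive and sum to $P_k$. By convexity, $P_k\|\bar x^{(k)}-x_\star\|^2\le Q$. \hfill$\square$

\medskip
Inserting the two families of weights gives the convergence theorem.

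\begin{theorem}\label{th-main}
Consider (\ref{ivp}) under the assumption (\ref{hyp}), normalized so that $B=I$. The matrices $H$ and $S$ may depend on time, and $a$ may have any sign.
\begin{itemize}
\item[(i)] With the Bessel shifts and any $x^{(0)}\in H^1(0,T)$ with $x^{(0)}(0)=x_0$,
\[
\|e^{at}z_k\|_\LL\le\frac{\|e^{at}z_0\|_\LL}{Y_k(\delta T)}\le e^{-\Psi(k,\delta T)}\|e^{at}z_0\|_\LL .
\]
With the standard start, for all $k\ge0$ and $t\in(0,T]$,
\begin{equation}\label{mainB}
\|\bar x^{(k)}(t)-x_\star(t)\|\le\frac{N(t)}{\sqrt{Y_k(\delta t)\,Y_{k+1}(\delta t)}}\le e^{-\Psi(k,\delta t)}N(t).
\end{equation}
\item[(ii)] With constant shifts and any such $x^{(0)}$, we have $\|e^{-\gamma t}z_{k+1}\|_\LL\le\sigma\|e^{-\gamma t}z_k\|_\LL$. If $k$ is fixed in advance, $\sinh\eta=(k+1)/(\delta T)$, and the standard start is used, then
\begin{equation}\label{mainC}
\|\bar x^{(k)}(t)-x_\star(t)\|\le e^{-\Psi(k+1,\delta T)}N(t),\qquad 0<t\le T .
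\end{equation}
\end{itemize}
\end{theorem}

{\em Proof.} The estimates for $z_k$ follow from Lemma \ref{lem-step}; in (i) we also use $Y_k(\delta t)\ge Y_k(\delta T)$ and Lemma \ref{lem-Y}. For the Bessel shifts $P_{-1}=e^{2at}$ and $P_k=e^{2at}Y_kY_{k+1}$, so Lemmas \ref{lem-avg} and \ref{lem-Y} give (\ref{mainB}). For constant shifts,
\[
\sqrt{P_{-1}(\tau)/P_k(t)}=\sigma^{k+1}e^{\gamma(t-\tau)},\qquad \gamma+a=\delta(\cosh\eta-1)\ge0 .
\]
Lemma \ref{lem-avg} therefore bounds the error by $\exp\big(-(k+1)\eta+\delta T(\cosh\eta-1)\big)N(t)$. By (\ref{Leg}), this is (\ref{mainC}). \hfill$\square$

\begin{remark}
$\,$
\begin{itemize}
\item By (\ref{Psilow}), the count (\ref{count}) suffices, and the relative error is at most $\big(e(b-a)T/(4k)\big)^k$.
\item Let $a>0$. Part (ii) with $\sigma=\sigma_*$ is the bound of \cite{Yang} at the best shift. For $\sigma\le\sigma_*$ we have $\gamma\ge0$ and $\|z_k\|_\LL\le e^{\gamma T}\sigma^k\|z_0\|_\LL$. The least such factor is $\sigma_*^k$ if $k\le\sqrt{ab}\,T$. For all larger $k$ it is $e^{-aT-\Psi(k,\delta T)}<\sigma_*^k$.
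\item If $a>0$ and $f=0$, then (\ref{mainB}) and (\ref{Leg}) bound the error with Bessel shifts by $e^{-at-\Psi(k,\delta t)}\|x_0\|\le\sigma_*^k\|x_0\|$ at every $t$. The last inequality is strict unless $t=k/\sqrt{ab}$. With persistent forcing and $T$ much larger than $k/\sqrt{ab}$, constant shifts have the better bound.
\end{itemize}
\end{remark}

\section{Optimality among splitting methods}\label{sec-opt}

In this section $H$ and $S$ are constant and $f=0$. For a matrix $M$ and a subspace $V$, let $\langle M\rangle V$ be the smallest $M$-invariant subspace containing $V$. Put
\[
V_0=\langle S\rangle\,{\rm span}\{x_0\},\qquad V_{j+1}=\langle S\rangle\langle H\rangle V_j .
\]
A \emph{$k$-stage splitting method} is any procedure whose approximation to $x_\star(T)$ lies in $V_k$. Such a method may alternate $k+1$ phases using $S$ with $k$ phases using $H$. Within a phase it may apply arbitrary functions of the matrix in question, solve shifted algebraic or differential systems with it, and form linear combinations of earlier waveforms, as often as it likes. All scalar coefficients may depend on time and on the data. This covers every choice of shifts, relaxation, convolution in time and Krylov acceleration. With the standard start, our $\bar x^{(k)}(t)$ lies in $V_k$.

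No $k$-stage method has a worst-case relative error below
\[
\cE_k=\sup\ e^{aT}\dist\big(e^{-T(H+S)}x_0,\ V_k\big),
\]
where the supremum is over all dimensions, all Hermitian $H$ with spectrum in $[a,b]$, all skew-Hermitian $S$, and all unit vectors $x_0$. By (\ref{mainC}),
\begin{equation}\label{Eup}
\cE_k\le e^{-\Psi(k+1,\delta T)} .
\end{equation}

For the reverse inequality we use a chain of levels, of which each stage reaches only one more. This is a standard device in oracle lower bounds; see, e.g., \cite{AS}. The difficulty is to carry the solution along the chain while losing only a constant factor against (\ref{Eup}). We do this with a packet whose width at level $j$ is the cube root of the distance to the nearer end.

\begin{lemma}\label{lem-packet}
There is an absolute constant $C_1$ with the following property. For every $n\ge1$ there are nondecreasing $C^1$ functions $G_0\ge G_1\ge\dots\ge G_n$ on $[0,n+2]$, with $G_j(0)=0$ and $G_j(n+2)=1$, such that
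\[
\mu_j=G_{j-1}-G_j,\qquad F_j=\tfrac12(G_{j-1}'+G_j'),\qquad 1\le j\le n,
\]
satisfy $F_j=0$ wherever $\mu_j=0$, and
\[
\int\mu_j\dd\tau=\int F_j\dd\tau=1,\qquad \sum_{j=1}^n\int_{\{\mu_j>0\}}\frac{(F_j-\mu_j)^2}{\mu_j}\dd\tau\le C_1 .
\]
\end{lemma}

{\em Proof.} Let $\varphi$ be the probability density proportional to $(1-\xi^2)_+^4$, and let $\Phi$ be its distribution function. Set
\[
w_j=\big(1+\min\{j,n-j\}\big)^{1/3},\qquad G_j(\tau)=\Phi\Big(\frac{\tau-1-j}{w_j}\Big).
\]
Then $G_j'$ is a probability density on $[0,n+2]$ with mean $j+1$. This gives the boundary values and $\int\mu_j=\int F_j=1$.

Fix $j$, and let $i=\min\{j,n-j+1\}$ and $d=w_j-w_{j-1}$. Then $\min\{w_{j-1},w_j\}=i^{1/3}$ and $|d|\le\frac13i^{-2/3}$. For $0\le\theta\le1$ put
\[
w=w_{j-1}+\theta d,\qquad \xi=\frac{\tau-j-\theta}w,\qquad h=\frac{\varphi(\xi)}w .
\]
Direct differentiation gives
\[
-\partial_\theta\Phi(\xi)=(1+d\xi)h,\qquad \partial_\theta^2h=w^{-3}\,\partial_\xi^2\big((1+d\xi)^2\varphi(\xi)\big).
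\]
Hence
\[
\mu_j=\int_0^1(1+d\xi)h\dd\theta\ge\frac23\int_0^1h\dd\theta,\qquad F_j=\tfrac12\big(h|_{\theta=0}+h|_{\theta=1}\big).
\]
In particular $\mu_j\ge0$, and $\mu_j=0$ implies $F_j=0$. The error formula of the trapezoidal rule gives
\[
F_j-\mu_j=\int_0^1g\dd\theta,\qquad g=\tfrac12\theta(1-\theta)\,\partial_\theta^2h-d\xi h .
\]
Let $c$ denote absolute constants. We have $|g|\le c\,(w^{-3}+|d|w^{-1})(1-\xi^2)_+^2$. So $g^2/h\le c\,(w^{-5}+d^2w^{-1})$ on the set $|\xi|<1$, which is a $\tau$-interval of length $2w$, and $g=0$ elsewhere. By the Cauchy--Schwarz inequality,
\[
\int\frac{(F_j-\mu_j)^2}{\mu_j}\dd\tau\le\frac32\int_0^1\!\!\int_{|\xi|<1}\frac{g^2}h\dd\tau\dd\theta\le c\,i^{-4/3}.
\]
Each value of $i$ occurs at most twice, and $\sum i^{-4/3}<\infty$. \hfill$\square$

\medskip
{\bf A time-dependent example.} Let $\bl_j,\br_j$, $0\le j\le n$, be an orthonormal basis of $\mathbb R^{2n+2}$. We call $L_j={\rm span}\{\bl_j,\br_j\}$ the $j$th level and denote the orthogonal projection onto it by $\Pi_j$. The matrix
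\[
H=\sum_{j=1}^n(\br_{j-1}-\bl_j)(\br_{j-1}-\bl_j)^{\sf T}
\]
has the eigenvalues $0$ and $2$.

\begin{lemma}\label{lem-chain}
There is an absolute constant $C$ with the following property. Let $n\ge1$, $s>0$ and
\[
\kappa<\exp\big(-\Psi(n,s)-C\min\{1,n/s\}\big).
\]
Then there is a continuous real skew-symmetric $S(t)$ on $[0,s]$, leaving each $L_j$ invariant, such that the propagator $U$ of $\dot y+(H+S(t))y=0$ satisfies $\|\Pi_nU(s,0)\bl_0\|>\kappa$.
\end{lemma}

{\em Proof.} Let $v=(n+2)/s$, and evaluate the functions of Lemma \ref{lem-packet} at $\tau=vt$. For $\epsilon>0$ put
\[
q_0=1-G_0+\epsilon,\qquad q_j=\tfrac12\mu_j+\epsilon\quad(1\le j\le n),\qquad q_{n+1}=G_n+\epsilon,
\]
and $\rho_j=q_j+q_{j+1}$ for $0\le j\le n$. With $F_0=F_{n+1}=0$ we have
\begin{equation}\label{cont}
\dot\rho_j=v\,(F_j-F_{j+1}).
\end{equation}
Define the unit vectors $\bg_j(t)=\rho_j^{-1/2}(\sqrt{q_j}\,\bl_j+\sqrt{q_{j+1}}\,\br_j)\in L_j$. Let $y=\sum_ju_j\bg_j$, where
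\[
\dot u_j=-\bg_j^{\sf T}Hy,\qquad u_j(0)=\sqrt{\rho_j(0)} .
\]
This linear system for the $u_j$ has nonnegative off-diagonal coefficients, so all $u_j$ stay positive. The vector $\Pi_j(\dot y+Hy)$ is orthogonal to $\bg_j$, and $\Pi_jy=u_j\bg_j\ne0$. Hence there is a unique skew-symmetric map on the plane $L_j$ that sends $\Pi_jy$ to $-\Pi_j(\dot y+Hy)$, and it is continuous in $t$. Let $S(t)$ be the direct sum of these maps. Then $\dot y+(H+S)y=0$, and in particular $\|y(t)\|\le\|y(0)\|$.

Write $u_j=\sqrt{\rho_j}\,e^{\zeta_j}$ and $\Delta_j=\zeta_{j-1}-\zeta_j$. Since $\sum_j\dot\rho_j=0$,
\[
\sum_{j=0}^n\rho_j\dot\zeta_j=\sum_{j=0}^n\rho_j\frac{\dot u_j}{u_j}
=-\sum_{j=1}^nq_j\big(e^{-\zeta_{j-1}}-e^{-\zeta_j}\big)\big(e^{\zeta_{j-1}}-e^{\zeta_j}\big)
=\sum_{j=1}^n2q_j(\cosh\Delta_j-1).
\]
Using (\ref{cont}), $2q_j\ge\mu_j$ and (\ref{Leg}), we get
\begin{equation}\label{ent}
\frac{\mathrm d}{\mathrm dt}\sum_{j=0}^n\rho_j\zeta_j=\sum_{j=1}^n\big(2q_j(\cosh\Delta_j-1)-vF_j\Delta_j\big)\ge-\sum_{j=1}^n\Psi(vF_j,\mu_j),
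\end{equation}
where $\Psi(0,0)=0$. Let $\mathcal I=\int_0^s\sum_j\Psi(vF_j,\mu_j)\dd t$. This number does not depend on $\epsilon$.

At $t=0$ all $\zeta_j$ vanish. At $t=s$ we have $\rho_n=1+2\epsilon$, while for $j<n$,
\[
\rho_j=2\epsilon,\qquad \rho_j\zeta_j\le2\epsilon\ln\frac{\|y(0)\|}{\sqrt{2\epsilon}}.
\]
Also $y(0)\to\bl_0$ as $\epsilon\to0$. Integrating (\ref{ent}) therefore gives $\liminf_{\epsilon\to0}u_n(s)\ge e^{-\mathcal I}$. Since $\|U(s,0)\|\le1$,
\[
\liminf_{\epsilon\to0}\|\Pi_nU(s,0)\bl_0\|\ge e^{-\mathcal I}.
\]

It remains to bound $\mathcal I$. The second derivative of $\lambda\mapsto\Psi(v\lambda,1)$ is $v^2/\sqrt{1+v^2\lambda^2}\le\min\{v^2,v/\lambda\}$. Apply Taylor's formula at $\lambda=1$, and use $\lambda\ln\lambda-\lambda+1\le(\lambda-1)^2$ for $\lambda\ge0$. With $\lambda=F_j/\mu_j$, homogeneity gives
\[
\Psi(vF_j,\mu_j)\le\mu_j\Psi(v,1)+(F_j-\mu_j)\,v\arsinh v+\min\{v,v^2\}\frac{(F_j-\mu_j)^2}{\mu_j}.
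\]
As $\mathrm dt=\mathrm d\tau/v$, Lemma \ref{lem-packet} yields
\[
\mathcal I\le\Psi(n,n/v)+C_1\min\{1,v\}.
\]
For $n/v\le s'\le s$ we have $-s'\partial_{s'}\Psi(n,s')=\sqrt{n^2+s'^2}-s'\le n\min\{1,v\}$. Hence
\[
\Psi(n,n/v)-\Psi(n,s)\le n\ln(1+2/n)\min\{1,v\}\le2\min\{1,v\}.
\]
Finally $v\le3n/s$, so the lemma holds with $C=3(C_1+2)$. \hfill$\square$

\medskip
{\bf Removing the time dependence.} We add a clock variable, as in Howland's method \cite{How}, and then truncate to finite dimension.

\begin{theorem}\label{th-opt}
There is an absolute constant $C$ such that, for all $a<b$, $T>0$ and integers $k\ge0$,
\begin{equation}\label{two}
\exp\Big(-C\min\Big\{1,\frac{k+1}{\delta T}\Big\}\Big)\,e^{-\Psi(k+1,\delta T)}\le\cE_k\le e^{-\Psi(k+1,\delta T)} .
\end{equation}
The lower bound holds already for real matrices such that $H$ has only the eigenvalues $a$ and $b$.

Moreover, let $0<\varepsilon<1$, and define $k_\varepsilon>0$ by $\Psi(k_\varepsilon,\delta T)=\ln(1/\varepsilon)$. With the Bessel shifts and the standard start, $\lceil k_\varepsilon\rceil$ iterations give an error at most $\varepsilon N(t)$ for all $t\in(0,T]$. Every $k$-stage splitting method that guarantees an error at most $\varepsilon N(T)$ at time $T$, on all the problems in the definition of $\cE_k$, has $k\ge k_\varepsilon-2C-1$.
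\end{theorem}

{\em Proof.} The upper bound is (\ref{Eup}). The substitution $H\to aI+\delta H$, $S\to\delta S$ does not change the spaces $V_j$. So for the lower bound we may assume $[a,b]=[0,2]$, with final time $s=\delta T$. Take $n=k+1$, and let $\kappa$, $H$ and $S(t)$ be as in Lemma \ref{lem-chain}.

Extend $S$ to a continuous $2s$-periodic function that is skew-symmetric and preserves the levels. Let $\chi$ be a smooth real $2s$-periodic function of unit $L^2$ norm over a period. The function
\[
X(t,\vartheta)=\chi(\vartheta-t)\,U(\vartheta,\vartheta-t)\,\bl_0
\]
is $C^1$, periodic in $\vartheta$, and solves $X_t+X_\vartheta+(H+S(\vartheta))X=0$. If $\chi$ is concentrated close enough to $0$, then $\|\Pi_nX(s,\cdot)\|_{L^2}>\kappa$ by the continuity of $U$.

Let $\mathcal T_M$ be the orthogonal projection onto the real, vector-valued trigonometric polynomials in $\vartheta$ of degree at most $M$. It commutes with $\partial_\vartheta$, $H$ and every $\Pi_j$. On its finite-dimensional range define $\widehat H=H$, acting pointwise, and
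\[
\widehat S=\partial_\vartheta+\mathcal T_MS(\vartheta)\mathcal T_M,\qquad \widehat x_0=\mathcal T_M(\chi\bl_0).
\]
Then $\widehat H$ is symmetric with eigenvalues $0$ and $2$, $\widehat S$ is skew-symmetric, and $\|\widehat x_0\|\le1$. The difference $D(t)=e^{-t(\widehat H+\widehat S)}\widehat x_0-\mathcal T_MX(t)$ satisfies
\[
\dot D+(\widehat H+\widehat S)D=\mathcal T_MS\,(X-\mathcal T_MX),\qquad D(0)=0 .
\]
Hence $\|D(s)\|\le\max\|S\|\int_0^s\|X-\mathcal T_MX\|_{L^2}\dd t$, which tends to $0$ as $M\to\infty$ by dominated convergence. For large $M$ we thus have
\[
\|\Pi_ne^{-s(\widehat H+\widehat S)}\widehat x_0\|>\kappa .
\]

The vector $\widehat x_0$ takes values in $L_0$, and $\widehat S$ preserves the levels. For $j<n$, the space $L_0+\dots+L_j+{\rm span}\{\bl_{j+1}\}$ is $H$-invariant. By induction, the elements of $V_j$ take values in $L_0+\dots+L_j$. So $\Pi_nV_k=0$, and the solution has distance greater than $\kappa$ from $V_k$. Normalizing $\widehat x_0$ can only increase this distance. This proves (\ref{two}).

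The statement on the Bessel shifts follows from (\ref{mainB}), since $\Psi$ increases in its first argument and decreases in its second. Finally,
\[
\Psi(n+2C,s)-\Psi(n,s)\ge2C\arsinh(n/s)\ge C\min\{1,n/s\},
\]
so $\cE_k\ge e^{-\Psi(k+1+2C,\,\delta T)}$. Thus $\cE_k\le\varepsilon$ forces $k+1+2C\ge k_\varepsilon$. \hfill$\square$

\begin{remark}
$\,$
\begin{itemize}
\item In the stiff regime $(k+1)/(\delta T)\to0$, the ratio of the two sides of (\ref{two}) tends to $1$. Since $\Psi(k+1,s)-\Psi(k,s)\le(k+1)/s$, the bound (\ref{mainB}) is then also optimal up to a factor $1+o(1)$.
\item The lower bound is a worst-case statement. It does not exclude faster convergence for a particular $S$ or in a fixed dimension.
\end{itemize}
\end{remark}

\section{Implementation details}\label{sec-impl}

An iteration of (\ref{new}) needs one algebraic solve and one differential solve, as does (\ref{old}), and the average (\ref{avg}) needs one more stored waveform. The term $\cS x^{(k)}$ is available from the preceding half step. The Bessel shifts vary with $t$, which suits transform-based solvers better than stored factorizations.

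We now discretize the constant-shift method by the backward Euler formula, as in \cite{Yang}. Let $T=\ell\Delta t$. Evaluate $H$, $S$ and $f$ at $t_i=i\Delta t$, and replace $\cS$ by
\[
(\cS_{\Delta t}x)_i=\frac{x_i-x_{i-1}}{\Delta t}+S(t_i)x_i,\qquad 1\le i\le\ell,
\]
where every iterate $x^{(k)}$ has the initial value $x_0$. Here $e_k$ denotes the error with respect to the backward Euler solution, and $z_k=(\alpha I+\cS_{\Delta t})e_k$.

\begin{theorem}\label{th-disc}
Assume (\ref{hyp}) with $B=I$. In the discretized iteration (\ref{new}), use any constants $\alpha_k=\alpha$ and $\beta_k=\beta$ such that
\[
\alpha+\beta>0,\qquad \beta+a>0,\qquad \omega:=1-\tfrac12(\beta-\alpha)\Delta t>0 .
\]
Then the iteration is well defined, and
\[
\sum_{i=1}^\ell\omega^{2i}\|z_{k+1,i}\|^2\le\Big(\max_{a\le\lambda\le b}\frac{|\alpha-\lambda|}{\beta+\lambda}\Big)^2\sum_{i=1}^\ell\omega^{2i}\|z_{k,i}\|^2 .
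\]
\end{theorem}

{\em Proof.} The hypotheses give $\alpha+1/\Delta t>0$ and $\beta+a>0$, so both half steps are uniquely solvable. Let $v_k=(\beta I-\cS_{\Delta t})e_k$. As in Lemma \ref{lem-step}, $\|z_{k+1,i}\|$ is at most the stated maximum times $\|v_{k,i}\|$. Omitting the index $k$,
\[
\|z_i\|^2-\|v_i\|^2=\frac{2(\alpha+\beta)}{\Delta t}\big(\omega\|e_i\|^2-{\rm Re}(e_{i-1},e_i)\big)\ge\frac{\alpha+\beta}{\Delta t}\big(\omega\|e_i\|^2-\omega^{-1}\|e_{i-1}\|^2\big).
\]
Multiply by $\omega^{2i}$ and sum over $i$. The right side telescopes to a nonnegative number, because the error vanishes at $i=0$. \hfill$\square$

\medskip
Take $a>0$ and $\alpha=\beta>0$. The theorem shows that the discrete-time method of \cite{Yang} converges for every shift and every step size, with the same bound as in continuous time. Now take the constant shifts of Section \ref{sec-method} with $\sinh\eta=k/(\delta T)$, and suppose that $0\le\gamma\Delta t\le\frac12$. Then $k$ iterations multiply the unweighted norm of $z$ by at most
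\[
\omega^{-\ell}\sigma^k\le\exp\big(-aT-\Psi(k,\delta T)+\gamma^2T\Delta t\big).
\]

\section{An example}

Consider the two-dimensional convection--diffusion problem of \cite{Yang} on the unit square, with centered differences and mesh size $h$. After division by $h^2$, the extreme eigenvalues of $H$ are $8h^{-2}\sin^2(\pi h/2)$ and $8h^{-2}\cos^2(\pi h/2)$, whatever the constant convection coefficient. Thus $\ln(1/\sigma_*)\approx\pi h$. In Theorem \ref{th-main}(i) we may take $a=0$ and $b=8h^{-2}$.

We use the window length $T=5\cdot10^{-4}$ and the tolerance $10^{-5}$ from the experiments in \cite{Yang}. The table lists the numbers of iterations that guarantee this reduction of $\|z_k\|_\LL$, each method with its own shifts. They are values of the continuous-time bounds, not results of experiments.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
 & $h=1/256$ & $h=1/1024$\\ \hline
WR-HSS with its best shift, from (\ref{sstar}) & $\approx940$ & $\approx3750$\\ \hline
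Bessel shifts, from (\ref{count}) & $63$ & $228$\\ \hline
\end{tabular}
\end{center}

\section{Conclusions}

For a positive definite mass matrix and a finite time interval, Bessel shifts turn the linear rate of the WR-HSS method into the superlinear rate $e^{-\Psi(k,\delta t)}$. The method keeps its two subproblems and its independence of the skew-Hermitian part, and it needs only the bounds $a$ and $b$. In the worst case, its iteration count is within an additive absolute constant of the best possible for any splitting method in the sense of Section \ref{sec-opt}.

We have not treated singular or indefinite $B$, which the whole-line analysis of \cite{Yang} allows. The discrete-time analysis covers constant shifts only, and a discrete counterpart of the Bessel shifts remains to be found.

\end{document}
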